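\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}

\title{Secret Sharing on Concentrators via Hall's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a circuit with arbitrary gates that computes a $(t,n)$-threshold secret sharing scheme, where the secret, each share and each gate value is one element of a finite field. Li proved that any $t$ outputs are joined to the inputs by vertex-disjoint paths, and that any $t-1$ outputs are so joined to the random inputs alone. We give a short proof that uses only counting and Hall's marriage theorem. It needs no entropy, information inequalities or vertex cuts, and it obtains both conclusions at once by treating the secret as an extra output. We also give a determinant-free proof of Li's converse for sufficiently large fields.
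\end{abstract}

\section{Introduction}

A basic question about \emph{secret sharing} (SS) is how many wires a circuit needs in order to compute the shares. For the threshold schemes of Shamir \cite{Sha79} and Blakley \cite{Bla79}, over large fields and with one field element per share, Li \cite{Li23} reduced this question to graph theory by characterizing the graphs of such circuits.

Valiant \cite{Val76} developed the method of deducing disjoint paths in a circuit from the function it computes. One shows that a small vertex cut cannot carry enough values, and then applies Menger's theorem. G\'al et al.\ \cite{GHK13} used the method for error-correcting codes. Gadouleau \cite{Gad15}, building on joint work with Riis, used it to bound image sizes of maps over finite alphabets.

Martin \cite{Mar91}, Dawson, Mahmoodian and Rahilly \cite{DMR93}, and Blakley and Kabatianski \cite{BK95} showed that threshold schemes whose shares have the same size as the secret are equivalent to orthogonal arrays. Stinson \cite{Sti17} gives the history and an extension to ramp schemes.

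\subsection{Our results}

\textbf{Circuit model.} We keep the model of \cite{Li23}. Every vertex of the circuit holds one element of a finite field $\F$. The inputs are the secret $s$ and a set $R$ of independent uniform elements, and the $n$ outputs are the shares. The circuit is \emph{unrestricted}: any function of any number of arguments may serve as a gate. Throughout, $1\le t\le n$.

Our main contribution is a simpler proof of the following theorem. We state it in Li's general form, which allows any number of random inputs.

\begin{theorem}[{\cite[Theorems 1 and 8]{Li23}}]\label{thm:nec}
Let $C$ be an unrestricted circuit over $\F$ that computes the shares of a $(t,n)$-threshold SS scheme. Then
\begin{itemize}
\item[(i)] any $t$ outputs are joined to $t$ distinct inputs by vertex-disjoint paths;
\item[(ii)] any $t-1$ outputs are joined to $t-1$ distinct inputs in $R$ by vertex-disjoint paths.
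\end{itemize}
In particular, if $|R|=t-1$, then $C$ is a $(t,n)$-concentrator and $C-s$ is a $(t-1,n)$-concentrator.
\end{theorem}

The only earlier proof we know is Li's. It establishes a form of Han's entropy inequality and inserts it into two multi-term identities, one for each conclusion. Each resulting entropy bound is then compared with a cut supplied by Menger's theorem.

Our proof has two short steps. First, any $t$ of the $n+1$ vertices holding the secret and the shares take all possible values. Second, for any set of vertices that takes all possible values, a single count verifies Hall's condition, and the resulting matching traces out the paths. The argument works over any finite alphabet with at least two letters. Of privacy, it uses only that $t-1$ shares never rule out a secret.

Both steps draw on earlier ideas. The first is the easy part of the equivalence with orthogonal arrays, and we prove it by changing one coordinate at a time, as in \cite[Theorem 5.3]{Sti17}. In the second, the encoding of disjoint paths by a matching is that of Ingleton and Piff \cite{IP73}. What we add is the direct check of Hall's condition on the circuit, and the use of these steps to get (i) and (ii) together. One could also derive Theorem~\ref{thm:nec} by combining the orthogonal array theorem, the cut bound and Menger's theorem. Our proof needs less than that route too: it omits the uniqueness part of the first result, avoids the second, and replaces the third by its bipartite special case.

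For completeness we also prove the converse, which completes the characterization.

\begin{theorem}[{\cite[Theorem 2]{Li23}, with an explicit bound}]\label{thm:suf}
Let $G$ be a directed acyclic graph of depth $d$ with $t$ inputs, one of them $s$, and $n$ outputs, satisfying (i) and (ii). Give the edges independent uniform coefficients from $\F_q$, and let each non-input vertex compute the corresponding weighted sum of its predecessors. With probability at least $1-dt\binom{n+1}{t}/q$, the outputs are the shares of a $(t,n)$-threshold SS scheme.
\end{theorem}

The construction is random linear network coding \cite{HMK06}. Li analyzes it with determinants and the Schwartz--Zippel lemma. We instead move a basis along the disjoint paths, an idea from Jaggi et al.\ \cite{JSC05}. The size bounds that Li derives as applications of the characterization are not revisited here.

\section{Preliminaries}

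\subsection{Arithmetic circuit model}

Let $q=|\F|\ge2$. A circuit is a finite directed acyclic graph whose vertices are \emph{inputs} or \emph{gates}. Inputs have no incoming edges. The value of a gate is a fixed function of the values of its \emph{predecessors}, the vertices with an edge into it. The \emph{depth} is the largest number of edges on a path.

The outputs form a set $Y$ of $n$ vertices other than $s$; this can always be arranged by appending gates that copy a value. We write
\[
Y^+=Y\cup\{s\}.
\]
A \emph{run} is the list of values at all vertices for one choice of the input values.

\begin{definition}
A set $T$ of vertices is \emph{free} if each of the $q^{|T|}$ assignments of values to $T$ occurs in some run.
\end{definition}

Every subset of a free set is free.

\subsection{Secret sharing scheme}

The outputs are the shares of a \emph{$(t,n)$-threshold SS scheme} if any $t$ of them determine the secret, while any $t-1$ of them are independent of a uniformly chosen secret. These are the conditions $H(S\mid Y_T)=0$ and $H(S\mid Y_T)=H(S)$ of \cite{Li23}. Since every run has positive probability, they imply the following two properties, which are all that Theorem~\ref{thm:nec} requires.
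\begin{itemize}
\item (Correctness) Two runs that agree on $t$ outputs have the same secret.
\item (Privacy) An assignment to $t-1$ outputs that occurs in some run occurs with every secret.
\end{itemize}

\subsection{Concentrators and matchings}

All paths are directed, and a path may consist of a single vertex.

\begin{definition}
A set $T$ of vertices is \emph{linked} if there are $|T|$ vertex-disjoint paths that start at inputs and end in $T$. A directed acyclic graph with $t$ inputs and $n$ outputs is a \emph{$(t,n)$-concentrator} if every set of $t$ outputs is linked.
\end{definition}

We use one result without proof.

\begin{theorem}[Hall \cite{Hal35}]
Let $(A_v)_{v\in\Gamma}$ be a finite family of finite sets such that $\bigl|\bigcup_{v\in X}A_v\bigr|\ge|X|$ for every $X\subseteq\Gamma$. Then there is an injective map $\varphi$ on $\Gamma$ with $\varphi(v)\in A_v$ for all $v$.
\end{theorem}

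\section{Characterization via graph-theoretic properties}

\subsection{Necessity}

The first lemma concerns only the scheme, and the second concerns only the circuit.

\begin{lemma}\label{lem:free}
If the outputs are the shares of a $(t,n)$-threshold SS scheme, then every $t$-element subset of $Y^+$ is free.
\end{lemma}

\begin{proof}
Take $t$ outputs and an assignment to them that occurs. Keep any $t-1$ of these values fixed. By privacy, they occur with each of the $q$ secrets. By correctness, different secrets require different values at the remaining output, so it takes all $q$ values. Thus changing one coordinate of an assignment that occurs gives another that occurs. Changing the coordinates one by one, we reach every assignment.

Hence any $t$ outputs are free, and so are any $t-1$. By privacy, $t-1$ outputs remain free when $s$ is added.
\end{proof}

\begin{lemma}\label{lem:linked}
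In any circuit, every free set $T$ is linked.
\end{lemma}

\begin{proof}
For a gate $v$, let $N_v$ consist of $v$ and its predecessors. Let $X$ be a set of gates and put $N=\bigcup_{v\in X}N_v$. Evaluating the gates of $X$ in topological order shows that the values on $N\setminus X$ determine all values on $N$. Since $N\cap T$ is free,
\[
q^{|N\cap T|}\le q^{|N|-|X|},\qquad\text{that is,}\qquad |N\setminus T|\ge|X|.
\]
This is Hall's condition for the sets $N_v\setminus T$. So there is an injective map $\varphi$, with no value in $T$, that sends each gate to itself or to one of its predecessors.

From each $y\in T$, follow the sequence $y,\varphi(y),\varphi^2(y),\dots$ for as long as the current vertex is a gate. No vertex appears twice, either within one sequence or in two of them. Indeed, if $\varphi^i(y)=\varphi^j(y')$ with $i\le j$, then $y=\varphi^{j-i}(y')$ by injectivity, and $y\in T$ forces $i=j$ and $y=y'$. Therefore every step moves to a predecessor, and every sequence ends at an input. Read backwards, the sequences are the required paths.
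\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
By the two lemmas, every $t$-element subset of $Y^+$ is linked. For a set of $t$ outputs, this is (i). For a set consisting of $s$ and $t-1$ outputs, one path ends at $s$. The other $t-1$ paths avoid $s$ and hence start in $R$, which is (ii).
\end{proof}

\subsection{Sufficiency}

Working with $Y^+$ also lets us prove correctness and privacy together.

\begin{proof}[Proof of Theorem~\ref{thm:suf}]
Each vertex $v$ computes a linear form $L_v$ in the $t$ inputs. Fix a $t$-element set $T\subseteq Y^+$ and $t$ disjoint paths from the inputs to $T$. If $s\notin T$, these are given by (i). Otherwise take the paths from (ii) and the one-vertex path $s$.

Choose the coefficients one gate at a time, in topological order. On each path, mark the last vertex whose form is already fixed. At the start the marked vertices are the inputs, and their forms are a basis of the space of linear forms. At the end the marked set is $T$.

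Suppose that the marked forms are a basis and a mark moves along an edge $u\to v$ with coefficient $c$. Fix the other coefficients at $v$ first. In the current basis, the $L_u$-coordinate of $L_v$ is $c+a$, where $a$ does not depend on $c$. Replacing $L_u$ by $L_v$ gives another basis unless $c=-a$, which has probability $1/q$. There are at most $dt$ moves and $\binom{n+1}{t}$ sets $T$. So, with the stated probability, the forms at every $t$-element subset of $Y^+$ are a basis.

In that event, any $t$ shares determine all the inputs, including the secret. Also, the secret together with any $t-1$ shares is a bijective function of the inputs. This tuple is therefore uniform on $\F_q^t$, so those shares are independent of the secret.
\end{proof}

The estimates in \cite[Lemmas 3 and 4]{Li23} have no factor $t$. They bound the degree of a determinant by $d$, whereas a $t\times t$ determinant with entries of degree $d$ can have degree $dt$. This does not affect Li's Theorem 2, which is stated for sufficiently large $q$.

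\section{Consequences}

Theorem~\ref{thm:nec} itself contains a classical matching theorem, which explains why a tool such as Hall's appears in its proof.

\begin{corollary}[K\H{o}nig \cite{Kon16}]
For $k\ge1$, every finite $k$-regular bipartite graph has a perfect matching.
\end{corollary}

\begin{proof}
Call the two sides $r_1,\dots,r_m$ and $y_1,\dots,y_m$, and view elements of $\F_{2^k}$ as $k$-bit strings. Assign the $k$ bits of each input $r_i$ to its $k$ edges, and let the gate $y_j$ collect the bits assigned to its own edges. This only permutes the $km$ bits, so the $y_j$ are independent and uniform. Adding the output $y_{m+1}=s+y_1+\dots+y_m$ gives the additive $(m+1,m+1)$-threshold scheme. The paths that (ii) provides for $y_1,\dots,y_m$ form a perfect matching.
\end{proof}

\section{Conclusion}

When the secret, the shares and the gate values are single field elements, Li's two connectivity conditions are one statement: any $t$ vertices among the secret and the shares are linked. It holds because these sets are free, and free sets are linked by Hall's theorem.

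\end{document}
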